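\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,hyperref,geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{Effective potentials and worst-case slowdown\\ of the idealised switched process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The idealised switched process alternates between a noisy gradient descent and a noisy saddle point search. We determine which energy landscapes it can see at low temperature. Given a Morse potential $U$ in dimension at least two, the effective potentials obtained from $\C^1$-small perturbations of $U$ are exactly the Lipschitz functions $W$ with $|\na W|^2\leqslant \na W\cdot\na U$. We deduce the exact range of the Arrhenius exponents of hitting times. In particular, although switching never raises a barrier, it can be exponentially slower than the Langevin dynamics. With $N$ wells, the time needed to find the global minimizer can be raised to any power less than $N-1$, and to no power greater than $N-1$.
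\end{abstract}

\section{Introduction}

\subsection{Overview}

This work is concerned with the low temperature efficiency of an algorithm proposed by Journel and Monmarch\'e \cite{JM} to explore a non-convex potential $U$. The reference method for this task is the overdamped Langevin process
\begin{equation}\label{eq:Langevin}
\dd X_t=-\na U(X_t)\dd t+\sqrt{2\eps}\,\dd B_t\,,
\end{equation}
whose transitions between wells take a time which is exponential in $1/\eps$. The idealised switched process (ISP) of \cite{JM} alternates at random times between \eqref{eq:Langevin} and a noisy saddle point search, in which the force is reversed along the lowest eigenvector of the Hessian. It is shown there to be ergodic at fixed temperature, and observed to speed up exploration on examples.

At first sight, switching cannot hurt. The ISP stays in the Langevin mode for any prescribed time with a probability independent of $\eps$. On the exponential scale, it therefore leaves every well at least as fast as \eqref{eq:Langevin}. We ask whether it can nevertheless take longer to find the global minimizer and, more generally, which energy landscape it actually sees.

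A potential $U(x)=f(x_1)$ in dimension $d\geqslant2$ shows what may happen. Where $f$ is concave, the lowest eigenvector is $e_1$ and the saddle search climbs. Where $f$ is convex, it is orthogonal to $e_1$ and the saddle search is a gradient descent. Hence only the convex part of a barrier has to be paid for. The two sides of a barrier may then be lowered by different amounts, and a chain of wells becomes a ratchet, which may push away from the target.

We show that this mechanism is available near every potential, and that it has only one constraint. The comparison with \eqref{eq:Langevin} made above forces the effective potential of the ISP to satisfy a Hamilton--Jacobi inequality. Conversely, every solution of this inequality is obtained by perturbations which barely change the energy and the forces, and do not change them at all near the critical points.

The remainder of the introduction contains the definitions, the main results and a discussion of the literature. The proofs are in Section~\ref{sec:theory}, and Section~\ref{sec:examples} is devoted to examples.

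\subsection{The stochastic process}

Let $\T^d=\R^d/\mathbb Z^d$ and $U\in\C^2(\T^d)$. Let $v_1(x)$ be any measurable choice of a unit eigenvector of $\na^2U(x)$ for its smallest eigenvalue $\lambda_1(x)$. The ISP associated to $U$ is the Markov process $(X_t,I_t)$ on $\T^d\times\{0,1\}$ such that $I$ flips at rate $\nu>0$, independently of the Brownian motion $B$, and
\[
\dd X_t=H_{I_t}(X_t)\dd t+\sqrt{2\eps}\,\dd B_t\,,\qquad H_0=-\na U\,,\quad H_1=-(\mathrm{Id}-2v_1v_1^T)\na U\,.
\]
It is well defined and has a unique invariant probability measure \cite[Section 2.2]{JM}, whose marginal on $\T^d$ is denoted by $\mu_\eps^U$. We allow $\nu$ to be tuned with the temperature, provided that
\begin{equation}\label{eq:nu}
\eps\,(\nu+|\ln\nu|)\longrightarrow0\qquad\text{as }\eps\to0\,.
\end{equation}
For a non-empty open set $A$, let $\tau_A$ be the hitting time of $A$ by $X$, and set
\[
\cT_\eps^U(A)=1+\sup_{x,i}\E_{x,i}[\tau_A]\,.
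\]

For a continuous function $W$, let $\Phi_W(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $W$ along the path. The function $\Phi_W$ is continuous and symmetric, and we extend it to sets by taking infima. Put
\[
c_W(A)=\max_{x\in\T^d}\big(\Phi_W(x,A)-W(x)\big)\,.
\]
For the Langevin process in a smooth Morse potential $W$ with $\min W=0$, it is classical that the equilibrium mass of $A$ and the worst mean hitting time of $A$ have exponential rates $-\inf_AW$ and $c_W(A)$, see \cite[Chapter 6]{FW}. Accordingly, we call a continuous $W$ with $\min W=0$ a \emph{$\delta$-effective potential for $U$} if, for every non-empty open set $A$,
\begin{align}
\limsup_{\eps\to0}\big|\eps\ln\mu^U_\eps(A)+\inf_AW\big|&\leqslant\delta\,,\label{eq:mass}\\
\limsup_{\eps\to0}\big|\eps\ln\cT^U_\eps(A)-c_W(A)\big|&\leqslant\delta\,.\label{eq:time}
\end{align}

\subsection{Main results}

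In this section $d\geqslant2$ and $U$ is a smooth Morse function on $\T^d$. A \emph{$\delta$-perturbation} of $U$ is a smooth function $U_\delta$ with $\|U_\delta-U\|_{\C^1}\leqslant\delta$, which has the same critical points as $U$ and is equal to $U$ in a neighbourhood of them. It changes the Langevin exponents $c_U(A)$ by at most $2\delta$.

\begin{thm}\label{thm:main}
Let $W$ be continuous on $\T^d$ with $\min W=0$. The following are equivalent.
\begin{itemize}
\item[(i)] $W$ is Lipschitz and $|\na W|^2\leqslant\na W\cdot\na U$ almost everywhere.
\item[(ii)] For all $\delta>0$, there is a $\delta$-perturbation $U_\delta$ of $U$ such that $W$ is a $\delta$-effective potential for every $\tilde U$ in a $\C^2$-neighbourhood of $U_\delta$.
\item[(iii)] For all $\delta>0$, there is $\tilde U\in\C^2(\T^d)$ with $\|\tilde U-U\|_{\C^1}\leqslant\delta$ such that $\mu_\eps^{\tilde U}$ satisfies \eqref{eq:mass} for every non-empty open set $A$.
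\end{itemize}
\end{thm}

To state the consequence for hitting times, define
\[
V_U(x,y)=\inf\frac14\int_0^T|\dot\varphi_t+\na U(\varphi_t)|^2\dd t\,,\qquad \Gamma_U(A)=\max_{x\in\T^d}\inf_{y\in A}V_U(x,y)\,,
\]
where the first infimum runs over $T>0$ and Lipschitz paths from $x$ to $y$. Along a chain of wells, $\Gamma_U$ adds up the successive climbs, whereas $c_U$ only depends on the highest point of the route.

\begin{thm}\label{thm:time}
Let $A$ be a non-empty open set and $\delta>0$.
\begin{enumerate}
\item Every $\tilde U\in\C^2(\T^d)$ close enough to $U$ in $\C^1$ satisfies
\[
\limsup_{\eps\to0}\eps\ln\cT_\eps^{\tilde U}(A)\leqslant\Gamma_U(A)+\delta\,.
\]
\item For every $c\in[0,\Gamma_U(A)]$, there is a $\delta$-perturbation $U_\delta$ of $U$ such that, for all $\tilde U$ in a $\C^2$-neighbourhood of $U_\delta$,
\[
\limsup_{\eps\to0}\big|\eps\ln\cT_\eps^{\tilde U}(A)-c\big|\leqslant\delta\,.
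\]
\item If $U$ has $N$ local minimizers and $A$ is a neighbourhood of one of them, contained in its basin of attraction for the gradient descent, then
\[
c_U(A)\leqslant\Gamma_U(A)\leqslant(N-1)\,c_U(A)\,.
\]
For all $N,d\geqslant2$, there are examples with $\Gamma_U(A)=(N-1)c_U(A)>0$ in which the targeted minimizer is the unique global one.
\end{enumerate}
\end{thm}

Thus, near any landscape, the exponents of the ISP fill exactly the interval $[0,\Gamma_U(A)]$. Whenever $\Gamma_U(A)>c_U(A)$, switching is exponentially slower than \eqref{eq:Langevin} on $\C^2$-open sets of potentials arbitrarily $\C^1$-close to $U$, for every rate satisfying \eqref{eq:nu}. The supremum of the ratio between the two exponents, over potentials with $N$ wells, is $N-1$.

In these statements $\eps$ vanishes while the perturbation is fixed, and the Hessian of $U_\delta$ is large when $\delta$ is small. The slowdown itself does not require fine oscillations, see Section~\ref{s-sec:soft}. We make no claim about the gentle switched process of \cite{JM}, in which the direction relaxes at a finite speed.

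\subsection{Related works}

The saddle search used here is the idealised form of the gentlest ascent dynamics \cite{EZ}. Levitt and Ortner \cite{LO} showed that, without noise or switching, it may remain trapped in a well. They also describe the jump of $v_1$ in a separable double well which underlies the example of the overview. Other stochastic saddle searches are studied in \cite{LP,SZD}. For the ISP, we know of no earlier rigorous low temperature result.

Small noise large deviations for switched diffusions with regular drifts go back to \cite{Bez,EF}; see \cite{HMS} for rapid switching. It is well known in the theory of molecular motors that switching between asymmetric potentials creates transport. The closest work in that direction is that of Perthame and Souganidis \cite{PS}, who obtain the concentration of a one-dimensional stationary law from a Hamilton--Jacobi equation. There the drifts are given separately. Here the second drift is a discontinuous function of the derivatives of the first, and we solve the inverse problem of finding all the limits that can occur.

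Several tools are borrowed. The induced chain of Section~\ref{s-sec:criterion} is that of Freidlin and Wentzell \cite{FW}, and the depth $c_W$ is familiar from simulated annealing \cite{Hajek,HKS}. Lemma~\ref{lem:smooth} is an elementary instance of the regularisation of subsolutions in weak KAM theory \cite{FS}. The use of corrugations to change the highest derivatives of a function, while almost preserving the lower ones, is due to Nash \cite{Nash}.

\section{Theoretical analysis}\label{sec:theory}

Since $H_1$ is discontinuous, we do not rely on a large deviation principle. We first prove a lower bound on transition probabilities, then a criterion for a function to be an effective potential. We finally construct perturbations which meet this criterion. Open balls are denoted by $\B(x,r)$.

\subsection{Following a path}

Fix $U\in\C^2(\T^d)$. The action of a Lipschitz path $\varphi:[0,T]\to\T^d$ is defined as
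\[
\A(\varphi)=\int_0^TL(\varphi_t,\dot\varphi_t)\dd t\,,\qquad L(x,q)=\frac14\min_{i\in\{0,1\}}\ \lim_{r\to0}\ \sup_{y\in\B(x,r)}|q-H_i(y)|^2\,.
\]
Let $D_T(x,y)$ be the infimum of $\A$ over paths from $x$ to $y$ of duration $T$, and let $D=\limsup_{T\to\infty}D_T$. A segment run at unit speed has action at most $\ell=(1+\|\na U\|_\infty)^2/4$ per unit length, and waiting at a critical point of $U$ costs nothing. Hence $D$ is finite, is $\ell$-Lipschitz in each variable and satisfies the triangle inequality. Moreover, $D(x,y)\leqslant\A(\varphi)$ for any path $\varphi$ from $x$ to $y$ which visits a critical point.

\begin{lem}\label{lem:lower}
Let $\varphi$ be a Lipschitz path of duration $T>0$ and let $a>\A(\varphi)$. There is $r_0>0$ such that, for all $r>0$ and then all $\eps$ small enough,
\[
\Pb_{x,i}\big(X_T\in\B(\varphi_T,r)\big)\geqslant e^{-a/\eps}\qquad\text{for all }x\in\B(\varphi_0,r_0),\ i\in\{0,1\}\,.
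\]
\end{lem}

\begin{proof}
Fix $a'\in(\A(\varphi),a)$, and let $L_i^\rho(t)$ be the supremum of $|q-H_i(y)|^2/4$ over $|y-\varphi_t|<\rho$ and $|q-\dot\varphi_t|<\rho$. By dominated convergence, $\int_0^T\min_iL^\rho_i<a'$ for some $\rho>0$. The integrands being bounded, there is a step function $j$ with values in $\{0,1\}$ such that $\int_0^TL^\rho_{j_t}(t)\dd t<a'$. Let $p$ be its number of jumps.

Consider the event that $I$ jumps once within a time $\eta$ after each jump of $j$, once in $[0,\eta]$ if $i\neq j_0$, and at no other time in $[0,T]$. For a small fixed $\eta$, we have $\int_0^TL^\rho_{I_t}(t)\dd t\leqslant a'$ on this event. Its probability is at least $\min(1,\nu\eta)^{p+1}e^{-\nu T}$, which is $e^{-o(1)/\eps}$ by \eqref{eq:nu}.

Condition on a trajectory of $I$ in this event. Let $r_0=\rho\min(1,T)/2$ and $\psi_t=\varphi_t+(1-t/T)(x-\varphi_0)$. Let $\mathbf P$ be the law of $X$ and $\mathbf Q$ the law of $\psi+\sqrt{2\eps}B$. By Girsanov's theorem, their relative entropy is
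\[
\mathrm{Ent}(\mathbf Q|\mathbf P)=\frac1{4\eps}\E_{\mathbf Q}\int_0^T|\dot\psi_t-H_{I_t}(X_t)|^2\dd t\leqslant\frac{a'+o(1)}\eps\,,
\]
uniformly in $x$ and $I$. The event $\Omega=\{X_T\in\B(\varphi_T,r)\}$ satisfies $\mathbf Q(\Omega)\to1$, and we conclude with the entropy inequality $-\mathbf Q(\Omega)\ln\mathbf P(\Omega)\leqslant\mathrm{Ent}(\mathbf Q|\mathbf P)+\ln2$.
\end{proof}

\subsection{A criterion for effective potentials}\label{s-sec:criterion}

In this section, $W$ is a smooth Morse function, $\M$ is the set of its $N$ local minimizers and $\Phi=\Phi_W$. Consider the following property: for every $x\in\T^d$, there are $m_-(x),m_+(x)\in\M$ such that
\begin{equation}\label{eq:updown}
\begin{gathered}
\Phi(x,m_\pm(x))=W(x)\,,\qquad D(x,m_+(x))\leqslant\delta\,,\\
D(m_-(x),x)\leqslant W(x)-W(m_-(x))+\delta\,.
\end{gathered}
\end{equation}
In words, going down is almost free, and going up costs at most the increase of $W$.

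\begin{lem}\label{lem:cross}
Let $D$ be any continuous function which satisfies the triangle inequality and \eqref{eq:updown}, with $\delta\geqslant0$. Let $\cE,\cE'$ be a partition into non-empty sets of a finite set containing $\M$. Then there are $z\in\cE$ and $z'\in\cE'$ such that
\[
W(z)+D(z,z')\leqslant\Phi(\cE,\cE')+2\delta\,.
\]
\end{lem}

\begin{proof}
Write $a=\Phi(\cE,\cE')=\Phi(y,y')$ with $y\in\cE$, $y'\in\cE'$, and set $m=m_+(y)$, $m'=m_-(y')$. If $m\in\cE'$, the pair $(y,m)$ is suitable. If $m'\in\cE$, the pair $(m',y')$ is suitable. Otherwise $m\in\cE$, $m'\in\cE'$ and $\Phi(m,m')\leqslant a$. Since a decreasing intersection of compact connected sets is connected, $m$ and $m'$ then lie in the same connected component $S$ of $\{W\leqslant a\}$.

Each component of $\{W<a\}$ contains a point of $\M$ and, by definition of $a$, does not meet both $\cE$ and $\cE'$. Let $O$ and $O'$ be the unions of the components which meet $\cE$ and $\cE'$ respectively. A local minimizer at level $a$ is isolated in $\{W\leqslant a\}$, so it does not belong to $S$. Hence $m\in O$, $m'\in O'$ and $S\subset\overline O\cup\overline{O'}$. As $S$ is connected, there is a point $s\in\overline O\cap\overline{O'}$.

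Take $x_n\in O$ and $x_n'\in O'$ converging to $s$, such that $z=m_-(x_n)$ and $z'=m_+(x'_n)$ do not depend on $n$. Since $\Phi(x_n,z)=W(x_n)<a$, we have $z\in O$, so $z\in\cE$. Similarly $z'\in\cE'$. Letting $n\to\infty$ in \eqref{eq:updown} gives $D(z,s)\leqslant a-W(z)+\delta$ and $D(s,z')\leqslant\delta$.
\end{proof}

\begin{prop}\label{prop:criterion}
Let $U\in\C^2(\T^d)$ and $0<\kappa\leqslant\delta$, and suppose that $\min W=0$. Assume that the ISP associated to $U$ satisfies the following.
\begin{itemize}
\item[(H1)] Property \eqref{eq:updown} holds, with moreover $D(x,m_+(x))\leqslant\kappa/4$ for all $x$.
\item[(H2)] For $\eps$ small enough, for all $(x,i)$ and all $a\in\R$,
\[
\Pb_{x,i}\Big(\sup_{t\leqslant e^{\kappa/\eps}}W(X_t)\geqslant a\Big)\leqslant e^{-(a-W(x)-\delta)/\eps}\,.
\]
\end{itemize}
Then $W$ is a $30N\delta$-effective potential for $U$.
\end{prop}

\begin{proof}
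\emph{Step 1: fluxes.} Fix a finite set $\cZ\supset\M$. Choose $T$ so large that $D_T<D+\delta$ on $\cZ\times\cZ$ and $\min_{m\in\M}D_T(x,m)<\kappa/2$ for all $x$. The latter is possible by (H1), applied on a fine finite net to which $x$ is joined by a segment. For $r>0$, write $\B_z=\B(z,r)$ and $\B_\cE=\bigcup_{z\in\cE}\B_z$. We identify subsets of $\T^d$ with their products with $\{0,1\}$.

For every small enough $r$, the balls $\B_z$ are disjoint and $|W-W(z)|\leqslant\delta$ on $\B_z$. Moreover, by Lemma~\ref{lem:lower} and compactness, for small $\eps$,
\begin{align}
\Pb_{x,i}(X_T\in\B_{z'})&\geqslant e^{-(D(z,z')+\delta)/\eps}&&(z,z'\in\cZ,\ x\in\B_z)\,,\label{eq:step}\\
\Pb_{x,i}(X_T\in\B_\cZ)&\geqslant e^{-\kappa/(2\eps)}&&(x\in\T^d)\,.\label{eq:return}
\end{align}
Let $\sigma$ be the first time in $\{T,2T,\dots\}$ at which $X\in\B_\cZ$, and let $Q((x,i),\cdot)$ be the law of $(X_\sigma,I_\sigma)$. By \eqref{eq:return}, uniformly in the starting point, $\E\sigma\leqslant Te^{\kappa/(2\eps)}$ and $\eps\ln\Pb(\sigma>e^{\kappa/\eps})\to-\infty$. A trajectory from $\B_z$ to $\B_{z'}$ has to reach the level $\Phi(z,z')-2\delta$, so (H2) gives
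\begin{equation}\label{eq:Qupper}
Q(\xi,\B_{z'})\leqslant2e^{-(\Phi(z,z')-W(z)-4\delta)/\eps}\qquad(\xi\in\B_z)\,.
\end{equation}
Given a finite measure $\pi$ on $\B_\cZ$ and a partition $\cE,\cE'$ of $\cZ$ into non-empty sets, put
\[
G(z)=W(z)+\eps\ln\pi(\B_z)\,,\qquad J(\cE,\cE')=\int_{\B_\cE}Q(\xi,\B_{\cE'})\,\pi(\dd\xi)\,.
\]
For $\eps$ small enough, independently of $\pi$, we have
\begin{equation}\label{eq:flux}
\min_\cE G-3\delta\ \leqslant\ \eps\ln J(\cE,\cE')+\Phi(\cE,\cE')\ \leqslant\ \max_\cE G+5\delta\,.
\end{equation}
Indeed, the lower bound follows from \eqref{eq:step} and Lemma~\ref{lem:cross}, and the upper bound from \eqref{eq:Qupper}.

\emph{Step 2: invariant measure.} Let $y\in\T^d$ and $\cZ=\M\cup\{y\}$. Take for $\pi$ the restriction to $\B_\cZ$ of the invariant measure of the ISP. It is invariant for the induced kernel $Q$, so $J(\cE,\cE')=J(\cE',\cE)$. By \eqref{eq:flux}, $\min_\cE G\leqslant\max_{\cE'}G+8\delta$ for every partition. Consecutive values of $G$ thus differ by at most $8\delta$, and $\max G-\min G\leqslant8N\delta$.

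Now $G\leqslant0$ at a global minimizer of $W$. Also $\max G\geqslant-\delta$ for small $\eps$, because $\pi(\B_\cZ)\geqslant e^{-\kappa/(2\eps)}$ by \eqref{eq:return}. Hence, for all small $r$ and then all small $\eps$,
\[
\big|\eps\ln\mu_\eps^U(\B(y,r))+W(y)\big|\leqslant(8N+1)\delta\,.
\]
Using such balls inside $A$ for the lower bound, and a finite cover of $\overline A$ for the upper bound, we get \eqref{eq:mass} with error $10N\delta$. A finite cover of $\T^d$ also gives, for small $\eps$,
\begin{equation}\label{eq:expW}
\int e^{W/\eps}\dd\mu_\eps^U\leqslant e^{11N\delta/\eps}\,.
\end{equation}

\emph{Step 3: upper bound on hitting times.} For each $m\in\M$, pick $y_m\in A$ with $\Phi(m,y_m)\leqslant\Phi(m,A)+\delta$. Let $\cZ$ consist of $\M$ and these points, let $\cY=\cZ\cap A$, and take $r$ so small that $\B_\cY\subset A$. Start the ISP anywhere. Let $(Y_n)_{n\geqslant0}$ be the induced chain, with $Y_0=(X_\sigma,I_\sigma)$, and let $n_*$ be its entrance time in $\B_\cY$. The measure $\pi=\E\sum_{n<n_*}\delta_{Y_n}$ is finite by \eqref{eq:step}, and $G=-\infty$ on $\cY$.

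Steps from $\B_\cE$ to $\B_{\cE'}$ alternate with steps in the opposite direction, so $J(\cE,\cE')\leqslant1+J(\cE',\cE)$. For small $\eps$, \eqref{eq:flux} then yields
\[
\min_\cE G\leqslant\max\Big(\Phi(\cE,\cE'),\ \max_{\cE'}G\Big)+9\delta\,.
\]
List the points $z_1,\dots,z_p$ of $\cZ\setminus\cY\subset\M$ by decreasing value of $G$, and fix $m=z_j$. For $j\leqslant k\leqslant p$, the set $\cE=\{z_1,\dots,z_k\}$ contains $m$ and not $y_m$. With the convention $G(z_{p+1})=-\infty$, we obtain
\[
G(z_k)\leqslant\max\big(\Phi(m,A)+\delta,\ G(z_{k+1})\big)+9\delta\,.
\]
By downward induction, $G(m)\leqslant\Phi(m,A)+10N\delta$. Therefore
\[
\E n_*=\pi(\B_\cZ)\leqslant Ne^{(c_W(A)+10N\delta)/\eps}\,.
\]
Since $\E\tau_A\leqslant(1+\E n_*)\sup_{x,i}\E_{x,i}\sigma$, we get $\limsup\eps\ln\cT_\eps^U(A)\leqslant c_W(A)+11N\delta$.

\emph{Step 4: lower bound on hitting times.} Let $y$ achieve the maximum defining $c_W(A)$, let $a=\Phi(y,A)$, and take $r$ as in Step 2. A trajectory from $\B(y,r)$ to $\overline A$ reaches the level $a-2\delta$. Run the stationary process up to time $n=\lceil2\cT^U_\eps(A)\rceil$. Markov's inequality, and then (H2) on each unit time interval, give
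\[
\frac12\mu_\eps^U(\B(y,r))\leqslant\Pb\Big(\sup_{t\leqslant n}W(X_t)\geqslant a-2\delta\Big)\leqslant n\,e^{-(a-3\delta)/\eps}\int e^{W/\eps}\dd\mu^U_\eps\,.
\]
By Step 2 and \eqref{eq:expW}, $\liminf\eps\ln n\geqslant a-W(y)-30N\delta$, which concludes the proof.
\end{proof}

\subsection{Corrugated potentials}

From now on, $d\geqslant2$ and $U$ is a smooth Morse function.

\begin{lem}\label{lem:smooth}
A function $W$ satisfying condition (i) of Theorem~\ref{thm:main} is a uniform limit of smooth functions $W'$ with the following properties: $W'-U/2$ is constant near each critical point of $U$, and $|\na W'|^2<\na W'\cdot\na U$ wherever $\na U\neq0$.
\end{lem}

\begin{proof}
With $\phi=2W-U$, the inequality in (i) reads $|\na\phi|\leqslant|\na U|$. Compose $\phi$ with a smooth $1$-Lipschitz function, uniformly close to the identity and constant near $\phi(z)$ for each critical point $z$ of $U$. This preserves the inequality and makes $\phi$ constant near each $z$.

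Let $\phi_r$ be the mollification of the result at scale $r$. For small $r$, its gradient vanishes on a fixed neighbourhood of the critical points. Elsewhere, $|\na\phi_r|\leqslant|\na U|+O(r)$ and $|\na U|$ is bounded from below. Thus $W'=(U+(1-\sqrt r)\phi_r)/2$ is suitable for small $r$.
\end{proof}

In the rest of this section, $W$ has the properties of $W'$ in Lemma~\ref{lem:smooth}, and $\min W=0$. It is then a Morse function with the same critical points and local minimizers as $U$. Away from the critical points, define
\[
u=\frac{\na W}{|\na W|}\,,\qquad\theta=\frac{|\na W|^2}{\na W\cdot\na U}\,,\qquad b=-(\mathrm{Id}-2uu^T)\na U=-\na U+\frac2\theta\na W\,.
\]
Near the critical points, $\theta=1/2$ and $b=\na U$. So $\theta$ and $b$ extend smoothly to $\T^d$, with $0<\theta<1$ and $b\cdot\na W=|\na W|^2/\theta$.

The idea is as follows. In the Langevin mode, increasing $W$ by $\dd w$ costs at least $\dd w/\theta$, with equality for the velocity $b$. This same $b$ is the drift of the saddle search when $v_1=u$. We cut the torus into thin layers along the level sets of $W$, and make the potential convex across a proportion $\theta$ of each layer and concave across the rest. The first part has to be paid for and the second is free, so the average cost is $\dd w$.

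Fix $\gamma>0$ with $3\gamma\leqslant\theta\leqslant1-3\gamma$, and $\zeta\in\C_c^\infty((0,1))$ equal to $1$ near $[\gamma,1-\gamma]$. For $h\in(0,\gamma)$, let $\mathcal K$ be the set of integers $k$ such that $[kh,(k+1)h]$ lies in $W(\T^d)$, at distance at least $\gamma$ from the critical values of $W$. With $s_k=W/h-k$ and $K=\ln(1/h)$, set
\begin{equation}\label{eq:Uh}
U^h=U+Kh^2\sum_{k\in\mathcal K}\zeta(s_k)\,(\theta-s_k)^3\,.
\end{equation}
For $k\in\mathcal K$, the \emph{layer} $\{0\leqslant s_k\leqslant1\}$ contains the \emph{wall} $\{\gamma\leqslant s_k\leqslant\theta-\gamma\}$ and the \emph{ramp} $\{\theta+\gamma<s_k<1-\gamma\}$.

We study the ISP associated to any $\tilde U$ with $\|\tilde U-U^h\|_{\C^2}\leqslant\rho$, where $\rho\leqslant h$. The notations $v_1,H_i,L,\A,D$ now refer to $\tilde U$. Constants $C$ depend only on $U$ and $W$. The symbols $o$ and $O$ refer to $h\to0$ at fixed $\gamma$, uniformly in the position, in $k$ and in $\tilde U$.

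The intervals $[kh,(k+1)h]$, $k\in\mathcal K$, cover $W(\T^d)$ up to a set of measure at most $C\gamma$. On the layers, $|\na W|$ is bounded from below independently of $h$. The terms of the sum in \eqref{eq:Uh} have disjoint supports, so $\|U^h-U\|_{\C^1}=O(Kh)$. For small $h$, it follows that $\na W\cdot\na U^h>0$ wherever $\na U\neq0$. In particular, $U^h$ is an $O(Kh)$-perturbation of $U$.

\begin{lem}\label{lem:drift}
On the walls, $H_i\cdot\na W=-|\na W|^2/\theta+o(1)$ for $i=0$ and $i=1$. On the ramps, $H_1=b+o(1)$.
\end{lem}

\begin{proof}
Since $h\na(\theta-s_k)=-\na W+O(h)$ and $h\na^2(\theta-s_k)=O(1)$, we have on walls and ramps
\[
\na^2\tilde U=\Lambda\,uu^T+O(1)\,,\qquad\Lambda=6K(\theta-s_k)|\na W|^2\,.
\]
Hence $\lambda_1=\Lambda(v_1\cdot u)^2+O(1)$. On the walls, $\Lambda\to+\infty$ uniformly. Testing the Hessian on a unit vector orthogonal to $u$, which exists as $d\geqslant2$, gives $\lambda_1\leqslant O(1)$. Thus $v_1\cdot u=o(1)$. On the ramps, $\Lambda\to-\infty$ uniformly, and testing on $u$ gives $\lambda_1\leqslant\Lambda+O(1)$. Thus $(v_1\cdot u)^2=1-o(1)$. Both claims follow, since $\na\tilde U=\na U+o(1)$.
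\end{proof}

\begin{lem}\label{lem:H2}
For $h$ small enough, (H2) holds with $\kappa=\gamma h$ and $\delta=C\gamma$.
\end{lem}

\begin{proof}
Fix $k\in\mathcal K$ and consider the smooth function $F=(1-\gamma)h(s_k-\gamma)/\theta$. It is non-positive below the wall, that is, on $\{s_k\leqslant\gamma\}$. On the top of the wall, $\{s_k=\theta-\gamma\}$, it is at least $h(1-C\gamma)$. On the wall, $\na F=(1-\gamma)\na W/\theta+O(h)$, so Lemma~\ref{lem:drift} gives, for both values of $i$,
\[
|\na F|^2+H_i\cdot\na F=-\gamma(1-\gamma)\frac{|\na W|^2}{\theta^2}+o(1)\,.
\]
Fix $h$ so small that this is bounded above by a negative constant. The generator $\mathcal L$ of the ISP satisfies
\[
\mathcal Le^{F/\eps}=e^{F/\eps}\Big(\frac{|\na F|^2+H_i\cdot\na F}\eps+\Delta F\Big)\,.
\]
For small $\eps$, this is non-positive on the wall and at most $M/\eps$ below it, with $M$ independent of $\eps$. Start the process in $\{W\leqslant kh\}$ and let $\tau$ be the hitting time of the top of the wall. By It\^o's formula,
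\[
e^{h(1-C\gamma)/\eps}\,\Pb(\tau\leqslant t)\leqslant\E\, e^{F(X_{t\wedge\tau})/\eps}\leqslant1+Mt/\eps\,.
\]
Hence, for small $\eps$ and with a larger $C$, the probability that $W(X)$ reaches $(k+1)h$ by time $e^{\gamma h/\eps}$ is at most $e^{-h(1-C\gamma)/\eps}$.

In (H2) we may assume that $W(x)<a\leqslant\max W$. The number $p$ of intervals $[kh,(k+1)h]$, $k\in\mathcal K$, contained in $[W(x),a]$ satisfies $a-W(x)-C\gamma\leqslant ph\leqslant\max W$. By the strong Markov property at the hitting times of their lower ends, the probability in (H2) is at most $e^{-ph(1-C\gamma)/\eps}$. This gives the result.
\end{proof}

\begin{lem}\label{lem:H1}
For $h$ small enough, and then $\rho$ small enough, (H1) holds with $\kappa=\gamma h$ and $\delta=C\gamma$.
\end{lem}

\begin{proof}
The smooth vector fields $-\na U^h$ and $-b$ are equal to $-\na U$ near the critical points, and elsewhere $W$ strictly decreases along them. All their trajectories thus converge to critical points. By the stable manifold theorem, both limits belong to $\M$ for all starting points $x$ in a set $\mathcal O$ of full measure. Call them $m_+(x)$ and $m_-(x)$ respectively. Clearly $\Phi_W(x,m_\pm(x))=W(x)$.

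Fix $x\in\mathcal O$, and let $\varphi$ be a solution of $\dot\varphi=b(\varphi)$ of finite duration ending at $x$. The level $w=W(\varphi_t)$ satisfies $\dd w=|\na W|^2\theta^{-1}\dd t$, so that
\[
\frac14|b+\na U|^2\dd t=\frac{\dd w}\theta\,.
\]
Outside the layers, $U^h=U$ and we use mode $0$. In the limit $\rho\to0$, this part of the path contributes at most $C\gamma$ to the action.

Inside a layer, mode $0$ gives $L\,\dd t\leqslant(1/\theta+o(1))\dd w$. On the ramp, which is open, mode $1$ and Lemma~\ref{lem:drift} give $L\,\dd t\leqslant o(1)\dd w$. The path spends a time $O(h)$ in the $k$-th layer, during which $\theta$ stays within $O(h)$ of some value $\theta_k$. The levels of this layer at which $\varphi$ is not on the ramp therefore have measure at most $h(\theta_k+2\gamma+O(h))$. So the layer contributes at most $h(1+C\gamma+o(1))$. At most $(W(x)-W(m_-(x)))/h+2$ layers are met. Hence, for $h$ small enough, independently of $x$ and $\varphi$,
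\[
\limsup_{\rho\to0}\A(\varphi)\leqslant W(x)-W(m_-(x))+C\gamma\,.
\]
Here and below, limits in $\rho$ are uniform over the admissible $\tilde U$.

The starting point of $\varphi$ can be taken arbitrarily close to $m_-(x)$, and $\tilde U$ has a critical point which tends to $m_-(x)$ as $\rho\to0$. This gives the first of the two estimates
\[
\limsup_{\rho\to0}D(m_-(x),x)\leqslant W(x)-W(m_-(x))+C\gamma\,,\qquad\lim_{\rho\to0}D(x,m_+(x))=0\,.
\]
The second is obtained in the same way, by following $-\na U^h$ in mode $0$.

The functions $D$ have a common Lipschitz constant, so these estimates hold uniformly on the closures of the sets $\{x\in\mathcal O:m_\pm(x)=m\}$, $m\in\M$. The identity $\Phi_W(x,m)=W(x)$ also extends to these closures. For each sign they cover $\T^d$, which allows us to define $m_\pm$ everywhere and proves (H1).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
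Assume (i). Changing $W$ by at most $\eta$ changes $\inf_AW$ and $c_W(A)$ by at most $2\eta$, for every $A$. We may thus suppose that $W$ has the properties given by Lemma~\ref{lem:smooth}. By Lemmas~\ref{lem:H2} and~\ref{lem:H1} and Proposition~\ref{prop:criterion}, it is a $C\gamma$-effective potential for all $\tilde U$ in a $\C^2$-neighbourhood of $U^h$. Taking $\gamma$ small and then $h$ small gives (ii). Clearly (ii) implies (iii).

Assume (iii). Let $x,y\in\T^d$ and $a>V_U(x,y)$, and pick a path $\varphi$ from $x$ to $y$ with $\frac14\int|\dot\varphi+\na U(\varphi)|^2<a$. If $\delta$ is small, its action for $\tilde U$ is also less than $a$. Lemma~\ref{lem:lower} and invariance give, for small $r$ and then small $\eps$,
\[
\mu_\eps^{\tilde U}(\B(y,r))\geqslant e^{-a/\eps}\mu^{\tilde U}_\eps(\B(x,r))\,.
\]
Letting $\eps$, $r$ and $\delta$ vanish in this order, we get $W(y)-W(x)\leqslant a$. Hence
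\begin{equation}\label{eq:sub}
W(y)-W(x)\leqslant V_U(x,y)\qquad\text{for all }x,y\in\T^d\,.
\end{equation}
Testing \eqref{eq:sub} on segments shows that $W$ is Lipschitz, and that $q\cdot\na W\leqslant|q+\na U|^2/4$ for all $q\in\R^d$ at each point of differentiability. The choice $q=2\na W-\na U$ gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Write $\Gamma=\Gamma_U(A)$.

1. Each point can be joined to $A$ by a path with $\frac14\int|\dot\varphi+\na U(\varphi)|^2<\Gamma+\delta/2$. Using a finite net and short segments, we can choose these paths with bounded durations and speeds. Their actions for $\tilde U$ are then less than $\Gamma+\delta$ if $\tilde U$ is close enough to $U$ in $\C^1$. By Lemma~\ref{lem:lower} and compactness, there is $T$ such that $\inf_{x,i}\Pb_{x,i}(\tau_A\leqslant T)\geqslant e^{-(\Gamma+\delta)/\eps}$ for small $\eps$. The Markov property gives $\E_{x,i}\tau_A\leqslant Te^{(\Gamma+\delta)/\eps}$.

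2. Write $c=\lambda\Gamma$ with $\lambda\in[0,1]$, and let
\[
W(x)=\lambda\Big(\Gamma-\inf_{y\in A}V_U(x,y)\Big)\,.
\]
By the triangle inequality for $V_U$, this function satisfies \eqref{eq:sub}, hence (i). Its minimum is $0$, and it is equal on $A$ to its maximum $c$. Thus $c_W(A)=c$, and Theorem~\ref{thm:main} applies.

3. The lower bound follows from
\begin{equation}\label{eq:climb}
\frac14|q+\na U|^2\geqslant(q\cdot\na U)_+\,.
\end{equation}
For the upper bound, let $m_*$ be the minimizer in $A$ and $\M$ the set of local minimizers of $U$. Following the gradient flow costs nothing, and following it backwards costs the increase of $U$. So \eqref{eq:updown} holds with $W=U$, $D=V_U$ and $\delta=0$, if $m_\pm(x)$ is a minimizer whose basin has $x$ in its closure.

Let $\cE,\cE'$ be a partition of $\M$ into non-empty sets with $m_*\in\cE'$. By Lemma~\ref{lem:cross}, there are $z\in\cE$ and $z'\in\cE'$ with
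\[
V_U(z,z')\leqslant\Phi_U(z,m_*)-U(z)\leqslant c_U(A)\,.
\]
The last inequality holds because $A$ lies in the basin of $m_*$, so that $\Phi_U(z,m_*)=\Phi_U(z,A)$. Start from $\cE'=\{m_*\}$ and add $z$ to $\cE'$ at each step. After $N-1$ steps, we find that $V_U(m,m_*)\leqslant(N-1)c_U(A)$ for all $m\in\M$. Since $V_U(x,m_+(x))=0$, the same bound holds from any $x$. The equality case is given in Section~\ref{s-sec:chain}.
\end{proof}

\begin{rem}
In dimension $1$ we have $H_1=-H_0$. For a Morse potential, this gives $D\equiv0$, and by Lemma~\ref{lem:lower} the effective potential is $0$. The assumption $d\geqslant2$ is therefore needed.
\end{rem}

\begin{rem}
Both theorems also hold for the regularised drift of \cite[Section 1.3]{JM},
\[
\hat H_1=-\big(\mathrm{Id}-av_1v_1^T-(2-a)v_2v_2^T\big)\na U\,.
\]
Here $(\lambda_2,v_2)$ is the second eigenpair, $a(x)\in[1,2]$, and $a=2$ when $\lambda_2-\lambda_1$ exceeds a fixed threshold. Indeed, the proofs only use the bound $|H_1|\leqslant|\na U|$ and Lemma~\ref{lem:drift}. On the ramps, and on the walls if $d=2$, the gap $\lambda_2-\lambda_1$ diverges, so $\hat H_1=H_1$. On the walls with $d\geqslant3$, we have $\lambda_2=O(1)$, so $v_2\cdot u=o(1)$ as well.
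\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Selection of an arbitrary minimizer}

The functions $W=0$ and $W=U-\min U$ both satisfy (i). Every Morse potential is thus $\C^1$-close to one for which switching removes almost all of each barrier, and to one for which it removes almost nothing.

Now let $m$ be any local minimizer of $U$, for instance the one with the highest energy. For a small $a>0$, let $W=U-U(m)$ on the component of $\{U<U(m)+a\}$ containing $m$, and $W=a$ elsewhere. Then $\na W\in\{0,\na U\}$ almost everywhere, and $W$ vanishes only at $m$. By Theorem~\ref{thm:main}, after an arbitrarily small perturbation, the invariant measure of the ISP gives all but an exponentially small mass to a prescribed neighbourhood of $m$.

\subsection{A chain of wells}\label{s-sec:chain}

Let $f$ be a smooth Morse function on $\T$ with local minimizers $a_1,\dots,a_N$ in cyclic order, such that $f(a_1)=-1$ and $f(a_j)=0$ for $j\geqslant2$. Suppose that the maximum of $f$ between $a_j$ and $a_{j+1}$ is $1$ for $j<N$, and that its maximum between $a_N$ and $a_1$ is $N$. Set
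\[
U(x)=f(x_1)+g(x)\,,\qquad g(x)=\sum_{j=2}^d(1-\cos2\pi x_j)\,.
\]
Let $A$ be an open neighbourhood of the global minimizer $(a_1,0,\dots,0)$, contained in its basin. Then $c_U(A)=1$. The first coordinate of a path from $(a_N,0,\dots,0)$ to $A$ climbs either $N-1$ barriers of height $1$, or one of height $N$. By \eqref{eq:climb} applied to this coordinate, $\Gamma_U(A)\geqslant N-1$. This completes the proof of Theorem~\ref{thm:time}.

\subsection{A model with soft modes}\label{s-sec:soft}

We return to the example of the overview, where the effective potential can be computed without any corrugation. It is a simple model for the effect of zero eigenvalues, pointed out in \cite[Section 3.3]{JM} for Lennard-Jones clusters.

\begin{prop}
Let $d\geqslant2$, and let $f$ be an even smooth Morse function on $\T$ such that $f''$ has finitely many zeros. Let $w$ be the primitive of the odd function $f'\mathbf 1_{f''>0}$ with $\min w=0$. For all $\delta>0$, the function $x\mapsto w(x_1)$ is a $\delta$-effective potential for every $\tilde U$ in a $\C^2$-neighbourhood of $x\mapsto f(x_1)$.
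\end{prop}

\begin{proof}
Let $\rho$ be the radius of the neighbourhood. As $\rho\to0$, $H_0\to-f'e_1$ uniformly, and $H_1\to-\mathrm{sign}(f'')f'e_1$ locally uniformly on $\{f''\neq0\}$. Fix a small $\gamma>0$ and a smooth even function $\theta>0$ within $\gamma$ of $\mathbf 1_{f''>0}$ in $L^1$. Let $w_\gamma$ be the primitive of $\theta f'$ with minimum $0$. Then $W=w_\gamma(x_1)+\gamma g$ is a Morse function within $C\gamma$ of $w$, with as many local minimizers as $f$. It suffices to check (H1) and (H2) with $\kappa=\gamma^2$ and error $C\gamma$, for small $\rho$.

The function $w$ takes finitely many values on $\{f''\leqslant0\}\cup\{f'=0\}$. Take $h=\gamma$ and consider the intervals $[kh,(k+1)h]\subset w(\T)$ which avoid these values. Near the corresponding layer $\{kh\leqslant w\leqslant(k+1)h\}$, we have $f''>0$ and $w'=f'\neq0$. So there is a smooth $F$, equal to $(1-\gamma)(w-kh)$ on the layer and non-positive below it. On the layer, $|\na F|^2+H_i\cdot\na F\to-\gamma(1-\gamma)(f')^2<0$ uniformly. The proof of Lemma~\ref{lem:H2}, with the whole layer as wall, now gives (H2) for $w$, hence for $W$.

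Given $x$, let $a$ be a local minimizer of $f$ reached from $x_1$ along an arc on which $f$ decreases. Take $m_\pm(x)=(a,0,\dots,0)$, so that $\Phi_W(x,m_\pm(x))=W(x)$. A segment of $\{x_1=a\}$ run in time $T$ has action at most $C(1/T+\rho^2T)$, and $\tilde U$ has a critical point whose distance to this set vanishes with $\rho$. Hence $D\to0$ between any two points of $\{x_1=a\}$. In the limit $\rho\to0$, descending from $x$ to this set along $-f'e_1$ is free. Climbing back along $f'e_1$, in mode $1$ where $f''<0$ and in mode $0$ elsewhere, costs $w(x_1)-w(a)$. As in Lemma~\ref{lem:H1}, these bounds are uniform in $x$, which gives (H1).
\end{proof}

For instance, let $f$ oscillate between $0$ and $1$ on $[0,1/2]$, with minimizers $0=a_0<\dots<a_n=1/2$. Suppose that each monotone piece has a single inflection point, at height $\beta<1/2$ on the increasing pieces and at height $1-\beta$ on the decreasing ones. Then $w(a_j)-w(a_{j+1})=1-2\beta$. For a thin neighbourhood $A$ of $\{x_1=0\}$, we get
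\[
c_f(A)=1\,,\qquad c_w(A)=n(1-2\beta)+\beta\,.
\]
The proposition applies in particular to nearby Morse potentials whose unique global minimizer lies in $A$. Up to an arbitrarily small error, switching lowers each of their barriers from $1$ to $\beta$ or $1-\beta$, and yet it multiplies the exponent of the search time by $n(1-2\beta)+\beta$.

\begin{thebibliography}{99}

\bibitem{Bez} C. Bezuidenhout. A large deviations principle for small perturbations of random evolution equations. \emph{Ann. Probab.}, 15, 1987.

\bibitem{EZ} W. E and X. Zhou. The gentlest ascent dynamics. \emph{Nonlinearity}, 24, 2011.

\bibitem{EF} A. Eizenberg and M. Freidlin. Large deviations for Markov processes corresponding to PDE systems. \emph{Ann. Probab.}, 21, 1993.

\bibitem{FS} A. Fathi and A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation. \emph{Invent. Math.}, 155, 2004.

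\bibitem{FW} M. Freidlin and A. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{Hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13, 1988.

\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83, 1989.

\bibitem{HMS} G. Huang, M. Mandjes and P. Spreij. Large deviations for Markov-modulated diffusion processes with rapid switching. \emph{Stochastic Process. Appl.}, 126, 2016.

\bibitem{JM} L. Journel and P. Monmarch\'e. Switched diffusion processes for non-convex optimization and saddle points search. arXiv:2303.13160.

\bibitem{LP} T. Leli\`evre and P. Parpas. Using Witten Laplacians to locate index-1 saddle points. arXiv:2212.10135.

\bibitem{LO} A. Levitt and C. Ortner. Convergence and cycling in walker-type saddle search algorithms. arXiv:1607.08875.

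\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.

\bibitem{PS} B. Perthame and P. E. Souganidis. Asymmetric potentials and motor effect: a large deviation approach. arXiv:0705.2878.

\bibitem{SZD} B. Shi, L. Zhang and Q. Du. A stochastic algorithm for searching saddle points with convergence guarantee. arXiv:2510.14144.

\end{thebibliography}

\end{document}
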